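\documentclass[conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pb}{P_{\mathrm{b}}}
\newcommand{\PB}{P_{\mathrm{B}}}

\title{From bit-MAP to block-MAP decoding of constant-rate
Reed-Muller codes via power sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider Reed-Muller (RM) codes of growing length $N$, with rates converging
to a limit in $(0,1)$, on a binary memoryless symmetric channel with
Bhattacharyya parameter in $(0,1)$. Kudekar, Kumar, Mondelli, Pfister and
Urbanke proved that if the bit-MAP error probability is $O(N^{-\delta})$ for
some $\delta>0$, then the block-MAP error probability vanishes. The hard part
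of their proof is to count the codewords of low weight, which they do by
approximating each one from its iterated derivatives.

We give a short, self-contained proof that counts these codewords directly. A
word of weight at most $w$ is determined by the first $2w$ power sums of its
support in the field with $N$ elements. For an RM codeword, every power sum
whose exponent has few binary ones is zero, so it is enough to count the other
exponents. In the same setting, the argument shows that the block-MAP error
probability is at most $N^{o(1)}$ times the bit-MAP error probability, plus
$\exp(-N^{1/2-o(1)})$.
\end{abstract}

\begin{IEEEkeywords}
RM codes, MAP decoding, weight distribution, power sums, BCH bound.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

The binary Reed-Muller code RM$(n,v)$ consists of the functions
$\F_2^n\to\F_2$ that are polynomials of degree at most $v$. Its length is
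$N=2^n$, its dimension is $\sum_{i\le v}\binom{n}{i}$, and its minimum distance
is $2^{n-v}$~\cite[Ch.~13]{MS}. RM codes achieve capacity on the binary erasure
channel (BEC)~\cite{KKMPSU} and on every binary memoryless symmetric (BMS)
channel~\cite{RP,AS}. These proofs begin by controlling the error probability
of one bit, and a further argument is needed to decode the whole block.

Kudekar, Kumar, Mondelli, Pfister and Urbanke~\cite{KKMPU} found such an
argument for all BMS channels: at a limiting rate in $(0,1)$, a bit error
probability $O(N^{-\delta})$ forces the block error probability to vanish,
however small $\delta>0$ is. They separate the wrong codewords into those far
from the transmitted one and those near it. The hypothesis rules out the far
ones. A union bound rules out the near ones, provided that there are only
$2^{o(w)}$ codewords of weight $w\le N^{1-\delta/2}$.

This count is where the difficulty lies. In~\cite{KKMPU} it rests on a lemma of
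Kaufman, Lovett and Porat~\cite{KLP}, which approximates a function of low
weight from some of its iterated derivatives. One then enumerates the
approximations and maximizes an expression involving the binary entropy. The
weight bounds of~\cite{ASW,SS} develop the same method. Abbe and
Sandon~\cite{AS} pass from bits to blocks by a neat list-decoding step, but they
also need an estimate of the weight enumerator, as do the later
works~\cite{PR,HKMU}.

Other routes to the block error probability apply in different settings. The
one in~\cite{PSZ}, through supports of subcodes, is for erasures. Comparisons
with the BEC~\cite{HSS,HKMU2} reach the rates below $1-z$, where $z$ is the
Bhattacharyya parameter. Pfister's recent capacity proof~\cite{Pfister} needs
no weight enumerator, because it makes the bit error probability $o(1/N)$, but
it requires the rate to be far enough below capacity. The theorem
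of~\cite{KKMPU} assumes no such gap.

We prove that theorem in full, with the count reduced to two classical facts.
Regard the coordinates as the elements of the field $\F_N$. First, the sum of
the $j$-th powers over the support of a codeword is zero whenever $j$ has fewer
than $n-v$ binary ones. This is the description of RM codes as extended cyclic
codes due to Kasami, Lin and Peterson~\cite{KasamiLP}. Second, a set of at most
$w$ elements is determined by its first $2w$ power sums, which is the BCH
bound~\cite[Ch.~7]{MS}. The textbook combination of these facts stops at the
first power sum that can be nonzero, and it yields the minimum
distance~\cite[Ch.~13]{MS}. Our observation is that, far beyond this point, the
power sums that can be nonzero remain rare, and that this bounds the number of
codewords. We have not seen the two facts used in this way before.

The division into near and far codewords is taken from~\cite{KKMPU}, and the
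list decoder from~\cite{AS}. The only results that our proof quotes are
Hoeffding's inequality for fair coins and the minimum distance recalled above.

In Section~\ref{sec:main} we state the theorem and deduce it from two lemmas.
These are proved in Section~\ref{sec:proofs}, which also records some
consequences, and Section~\ref{sec:concl} sums up.

\section{Main Result}\label{sec:main}

We write $|f|$ for the Hamming weight of a word $f$, and we set
\[
A_{n,v}(w)=\bigl|\{f\in\mathrm{RM}(n,v): |f|\le w\}\bigr|.
\]
Let $B_m$ be the number of ones among $m$ independent fair bits. The rate of
RM$(n,v)$ is then $\Prob(B_n\le v)$. Hoeffding's inequality~\cite{Hoeffding}
gives, for $1\le m\le n$ and $t\ge0$,
\begin{equation}\label{eq:hoeffding}
\Prob(B_m\ge m/2+t)\le e^{-2t^2/m}\le e^{-2t^2/n}.
\end{equation}

A channel with transition law $p(y\mid x)$ has Bhattacharyya parameter
$\sum_y\sqrt{p(y\mid0)\,p(y\mid1)}$. For continuous outputs, sums over $y$ are
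read as integrals. The transmitted codeword is uniformly distributed, and we
compare two quantities:
\begin{itemize}
\item $\Pb$ is the error probability, averaged over the positions, of the
\emph{bit-MAP decoder}, which maximizes the posterior probability of each bit
separately.
\item $\PB$ is the error probability of the \emph{block-MAP decoder}, which
maximizes the posterior probability of the codeword. No decoder has a smaller
block error probability.
\end{itemize}

The last assertion of the next theorem contains~\cite[Theorem~1]{KKMPU}.

\begin{theorem}[Bit error controls block error]\label{th:main}
Fix $z\in(0,1)$. Let RM$(n,v_n)$ be a sequence of codes with $n\to\infty$ and
rates $R_n\to R\in(0,1)$. Send each code over a BMS channel, possibly depending
on $n$, whose Bhattacharyya parameter is at most $z$. Then, for all
sufficiently large $n$,
\begin{equation}\label{eq:main}
\PB\le 8\cdot4^{\sqrt{n\ln n}}\,\Pb+\frac{z^{d/2}}{1-\sqrt z},
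\end{equation}
where $d=2^{n-v_n}\ge N^{1/2-o(1)}$. In particular, if $\Pb=O(2^{-n\delta})$
for some $\delta>0$, then $\PB\to0$.
\end{theorem}

\begin{remark}[Erasures close to capacity]
The hypothesis on $\Pb$ can hold with a polynomially small gap to capacity. For
fixed $\mu>2$, it holds on the BEC with erasure probability
$1-R_n-N^{-1/\mu}$, by~\cite[Eq.~(4.1)]{HKMU}. Theorem~\ref{th:main} with
$z=1-R/2$ then gives $\PB\to0$, a step that is carried out
in~\cite[Sec.~4.1]{HKMU} with the weight estimate of~\cite{AS,PR}.
\end{remark}

The first lemma is the count on which the proof rests.

\begin{lemma}[Few codewords of low weight]\label{lm:count}
For all integers $n,m\ge1$ and $0\le v\le n$,
\[
A_{n,v}(2^{m-1})\le N^{K},\qquad K=2^m\,\Prob(B_m\ge n-v).
\]
\end{lemma}

The second lemma is the list-decoding step of~\cite{AS}, written for a general
code and channel.

\begin{lemma}[Decoding near the bit estimates]\label{lm:list}
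Send a binary linear code $\mathcal C$ of length $N$ over a BMS channel with
Bhattacharyya parameter at most $z$. For every $r>0$,
\[
\PB\le\frac{N}{r}\,\Pb+\sum_{f\in\mathcal C:\ 0<|f|\le2r}z^{|f|}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Write $v=v_n$. If $v\ge n/2$, then \eqref{eq:hoeffding} gives
$1-R_n\le e^{-2(v-n/2)^2/n}$. Since $R<1$, it follows that
$v\le n/2+O(\sqrt n)$, and hence $d\ge N^{1/2-o(1)}$. For large $n$, set
\[
\ell=\bigl\lceil2\sqrt{n\ln n}\,\bigr\rceil,\qquad
\varepsilon=\Prob(B_{n-\ell}\ge n-v).
\]
We have $n-v-(n-\ell)/2\ge\sqrt{n\ln n}-O(\sqrt n)$, so \eqref{eq:hoeffding}
gives $\varepsilon\le n^{-2+o(1)}$. Thus
$N^{4\varepsilon}=2^{4n\varepsilon}\to1$, and we may take $n$ so large that
$N^{4\varepsilon}\le z^{-1/2}$.

Given an integer $w$ with $1\le w\le2^{n-\ell-1}$, let $m$ be the least integer
such that $w\le2^{m-1}$. Then $2^m<4w$ and $1\le m\le n-\ell$, so that
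$\Prob(B_m\ge n-v)\le\varepsilon$. By Lemma~\ref{lm:count},
\[
A_{n,v}(w)\le N^{4w\varepsilon}\le z^{-w/2}.
\]
Nonzero codewords have weight at least $d$. Lemma~\ref{lm:list} with
$r=2^{n-\ell-2}$ therefore yields
\[
\PB\le2^{\ell+2}\,\Pb+\sum_{w\ge d}z^{w/2},
\]
which implies \eqref{eq:main}. The last assertion follows because
$4^{\sqrt{n\ln n}}=2^{o(n)}$ and $d\to\infty$.
\end{proof}

\section{Proof of Lemmas and Extensions}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lm:count}]
Fix a basis $\beta_1,\dots,\beta_n$ of $\F_N$ over $\F_2$, and identify
$(u_1,\dots,u_n)\in\F_2^n$ with $u=\sum_iu_i\beta_i$. To a codeword $f$ attach
the list of power sums
\[
S_j(f)=\sum_{u\in\F_N}f(u)\,u^j\in\F_N,\qquad 0\le j<2^m,
\]
with the convention $0^0=1$.

\emph{At most $N^K$ lists occur.} Let $j=2^{a_1}+\dots+2^{a_s}$ have $s$ ones
in its binary expansion. Squaring is additive in $\F_N$ and fixes each $u_i$,
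so
\[
u^j=\prod_{k=1}^{s}\Bigl(\sum_{i=1}^{n}u_i\,\beta_i^{2^{a_k}}\Bigr).
\]
Hence $f(u)u^j$ is a polynomial in $u_1,\dots,u_n$ of degree at most $v+s$,
with coefficients in $\F_N$. If $s<n-v$, each of its monomials omits some
variable. Summing over that variable gives twice the monomial, which is zero,
and so $S_j(f)=0$. Exactly $K$ of the integers $0\le j<2^m$ have $s\ge n-v$,
and for each of them $S_j(f)$ has at most $N$ possible values.

\emph{Distinct codewords of weight at most $2^{m-1}$ have distinct lists.}
Suppose that two of them have the same list, and let $T\subseteq\F_N$ be the
set on which they differ. Then $1\le|T|\le2^m$, and $\sum_{u\in T}u^j=0$ for
$0\le j<2^m$. By linearity, $\sum_{u\in T}q(u)=0$ for every univariate
polynomial $q$ over $\F_N$ of degree less than $2^m$. Now pick $a\in T$ and
take $q(u)=\prod_{b\in T\setminus\{a\}}(u-b)$. Its degree is $|T|-1<2^m$, yet
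its sum over $T$ is $q(a)\ne0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:list}]
Let $X$ be the transmitted codeword, $Y$ the channel output, and
$\hat X\in\F_2^N$ the word of bit-MAP decisions. Consider the decoder that
maximizes $p(Y\mid x)$ over the codewords $x$ within distance $r$ of $\hat X$,
and returns any codeword if there is none. Its error probability is at least
$\PB$.

The expected distance between $\hat X$ and $X$ is $N\Pb$. By Markov's
inequality, this distance exceeds $r$ with probability at most $N\Pb/r$. If it
does not exceed $r$, then $X$ is a candidate and every candidate lies within
distance $2r$ of $X$. An error then requires $p(Y\mid X+f)\ge p(Y\mid X)$ for
some $f\in\mathcal C$ with $0<|f|\le2r$. For fixed $f$, and given $X=x$, this
event has probability at most
\[
\sum_y\sqrt{p(y\mid x)\,p(y\mid x+f)}\le z^{|f|}.
\]
Indeed, the sum factors over the positions, with a factor at most $z$ where
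$f$ is one and a factor $1$ elsewhere. A union bound over $f$ finishes the
proof.
\end{proof}

The proof of Theorem~\ref{th:main} is now complete. We add that it also covers
the two refinements outlined in~\cite{KKMPU}, and that the count is not far
from the truth.

\begin{remark}[Weaker hypothesis and speed of decay]
In the setting of Theorem~\ref{th:main}, inequality \eqref{eq:main} gives
$\PB\to0$ as soon as $\Pb=o(4^{-\sqrt{n\ln n}})$. This includes the condition
$\Pb=O(2^{-n^{1/2+\delta'}})$, $\delta'>0$, of~\cite[Remark~7]{KKMPU}. The last
term of \eqref{eq:main} is at most $\exp(-N^{1/2-o(1)})$. Hence that condition
gives $\PB\le2^{-(1-o(1))n^{1/2+\delta'}}$, while $\Pb=O(N^{-\delta})$ gives
$\PB\le N^{-\delta+o(1)}$. These are the rates of~\cite[Remark~8]{KKMPU}.
\end{remark}

\begin{remark}[Accuracy of the count]
Let $1\le n-v\le m\le n$. There are exactly $2^K$ functions
$g(u_1,\dots,u_m)$ of degree at most $m-(n-v)$. Each gives a different codeword
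$g\,u_{m+1}\cdots u_n$ of RM$(n,v)$, with the same weight as $g$. At least one
of $g$ and $g+1$ has weight at most $2^{m-1}$. Together with
Lemma~\ref{lm:count}, this shows that
\[
K-1\le\log_2A_{n,v}(2^{m-1})\le nK.
\]
\end{remark}

\section{Conclusions}\label{sec:concl}

For RM codes with limiting rate in $(0,1)$, on BMS channels with Bhattacharyya
parameter bounded away from one, the passage from a polynomially small bit
error probability to a vanishing block error probability needs very little. A
codeword of low weight is identified by its power sums, and a binomial tail
counts those that can be nonzero. This replaces the iterated derivatives, the
approximation lemma and the entropy calculation of~\cite{KKMPU}, while the list
decoder of~\cite{AS} replaces the randomized decoders used there. The symmetry
of the channel played no role, so Theorem~\ref{th:main} holds for all
binary-input memoryless channels with Bhattacharyya parameter at most $z$.

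\end{document}
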